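# The Price of Precision for k-Median and k-Means Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, for every fixed $d\ge3$, how the time needed to $(1+\varepsilon)$-approximate $k$-median and $k$-means clustering in $\mathbb R^d$ depends on $k$ and $\varepsilon$ jointly. Let $W=(k^{d-1}/\varepsilon)^{(d-1)/(d^2-d+1)}$. For $\varepsilon\le k^{-1/d}$, we extract such an approximation from a coreset in time $\exp(\tilde O(W))$. This improves the exponent of the fastest known algorithms by a power of $k$ whenever $\varepsilon=k^{-\alpha}$ and $1/d<\alpha<d/(d-1)$. We also prove that, under the Exponential Time Hypothesis, $\min\{k,W,\varepsilon^{-(d-1)}\}$ is the right exponent for both problems and every $\alpha>0$, up to a factor of $k^{o(1)}$.

## 1 Introduction

In geometric $k$-median clustering we are given $n$ points in $\mathbb R^d$, and we place $k$ centers, anywhere in space, so as to minimize the total distance from the points to their nearest centers. In $k$-means clustering the distances are squared.

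Har-Peled and Kushal [HK07] proved that both problems have coresets whose size does not depend on $n$. As they noted, a $(1+\varepsilon)$-approximation can therefore be found in time
$$O\bigl(n+\mathrm{poly}(k,\log n,1/\varepsilon)+\mathrm{func}(k,\varepsilon)\bigr).$$
All the difficulty then lies in the last term, the time needed to get a clustering out of the coreset. Their first open problem concerns this term. They asked whether it can be as small for $k$-means as for $k$-median, and whether it can be polynomial. We determine its order of growth.

**Approximation schemes.** Two methods are known. The first enumerates $k$-tuples of candidate centers on a coreset [HM04, HK07], and gives $\mathrm{func}(k,\varepsilon)=\exp(\tilde O(k))$. Here $\tilde O$ hides powers of $\log(k/\varepsilon)$. The second is dynamic programming on a random quadtree [ARR98, KR99, CFS21]. Its best version, due to Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [CKSS26a], takes time $\exp(\tilde O(\varepsilon^{-(d-1)}))\,n\,\mathrm{polylog}\,n$. Thus the best known exponent was $\min\{k,\varepsilon^{-(d-1)}\}$, which is linear in $k$ as soon as $\varepsilon\le k^{-1/(d-1)}$.

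**Lower bounds and exact algorithms.** In the *discrete* problem, the centers must come from a given set. For this problem, Gap-ETH rules out an exponent $o(\varepsilon^{-(d-1)})$ when $k$ is unrestricted [CKSS26a], and ETH rules out exact algorithms with time $f(k)n^{o(k)}$ in $\mathbb R^4$ [CMRR18]. Hardness of exact continuous $k$-means beyond the plane is studied in [Ex26]. Exact algorithms subexponential in $n$ appear in [Tan26, Bl26], which already show that the freedom to place centers anywhere can help.

The joint dependence on $k$ and $\varepsilon$ is essentially known for $k$-means in unbounded dimension, where the exponent is $k/\varepsilon$ [CKSS26b, KM26]. For $k$-center in fixed dimension the corresponding bound is $(k/\varepsilon)^{\Theta(k^{1-1/d})}$ [AP02, BBC+26]. For $k$-median and $k$-means in fixed dimension it was open.

**Our Results.** Put
$$W=W(k,\varepsilon)=\left(\frac{k^{d-1}}{\varepsilon}\right)^{\frac{d-1}{d^2-d+1}} .$$
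We give an algorithm with $\mathrm{func}(k,\varepsilon)=\exp(\tilde O(W))$ for $\varepsilon\le k^{-1/d}$ (Theorem 2.9). We also prove a lower bound under ETH for every $\varepsilon=k^{-\alpha}$ (Theorem 3.6). Together with the two older algorithms, this settles the exponent up to $k^{o(1)}$. It is the same for $k$-median and $k$-means.

| Precision | Best earlier exponent | True exponent |
|---|---|---|
| $\varepsilon\ge k^{-1/d}$ | $\varepsilon^{-(d-1)}$ | $\varepsilon^{-(d-1)}$ |
| $k^{-d/(d-1)}\le\varepsilon\le k^{-1/d}$ | $\min\{k,\varepsilon^{-(d-1)}\}$ | $W$ |
| $\varepsilon\le k^{-d/(d-1)}$ | $k$ | $k$ |

In $\mathbb R^3$, for instance, a $(1+1/k)$-approximation takes time $\exp(k^{6/7\pm o(1)})$. Time subexponential in $k$ is possible down to $\varepsilon\approx k^{-3/2}$, where the earlier limit was $k^{-1/2}$.

In Appendix A we also settle the discrete problem. There $W$ is replaced by $(k/\varepsilon)^{(d-1)/(d+1)}$, so the usual reduction from the continuous problem to the discrete one loses a power of $k$ in the exponent.

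The algorithm divides the centers by a separator, and guesses what each side must know about the other. The obstacle is that a small group of points can be served by a large crowd of distant centers, too many to guess. Such a group matters only if it is expensive. In that case one more center would save a lot, so by optimality every existing center is expensive to remove. This pins most of the centers close to *landmarks* that we can compute in advance. A single statement, "every landmark in this box has a center very near it, with the following few exceptions", then describes the whole crowd.

The lower bound shows that this obstacle is real. We route the wires of a formula through space in tight bundles. Consecutive centers on a wire are far apart, while neighboring wires are close together. The bundles move rigidly, which keeps the wires from interfering.

Several ingredients are borrowed. The random separating cube follows [SW98, Har11]. The facts that centers which are costly to delete can be located approximately, and that a Lloyd step sharpens the estimate, are familiar from stable instances [ORSS06, ABS10]; we assume no stability. Placing a point at the center of an empty ball to encode a constraint is from [CMRR18]. Wiring through a grid, as in [dBBK+20, CKSS26a], corresponds to the case $H=O(1)$ of our layout.

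Section 2 contains the algorithm and Section 3 the lower bound. Section 4 lists open problems.

## 2 The Algorithm

### 2.1 Preliminaries

Throughout, $d\ge3$ is fixed and hidden constants may depend on it. We set $z=1$ for $k$-median and $z=2$ for $k$-means, and we work in the real RAM model. We write $\|pq\|$ for the distance between two points, and $\mathbf d(p,X)$ for the distance to a set. For a weighted set $P$, let $w(P)$ be its total weight and let $\mathrm{cost}(P,X)=\sum_{p\in P}w_p\,\mathbf d(p,X)^z$.

**The coreset.** By [HM04, HK07], a randomized algorithm computes in time $O(n+\mathrm{poly}(k,\log n,1/\varepsilon))$ a weighted set of size $(k/\varepsilon)^{O(1)}$ that preserves the cost of every set of $k$ centers up to $1\pm\varepsilon$. From now on $P$ is this set, and its points are the *clients*. We assume $2\le k<|P|$ and $\varepsilon\le k^{-1/d}$. The last condition is equivalent to $W\ge k^{1-1/d}$. Put
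$$L=\log(k/\varepsilon),\qquad \xi=\varepsilon/(10k^2).$$

**The value of one more center.** Let $C^*$ be an optimal set of $k$ centers for $P$, of cost $\mathrm{opt}$. Define
$$\lambda=\mathrm{opt}-\min_x\mathrm{cost}(P,C^*\cup\{x\}).$$
Then $0<\lambda\le\mathrm{opt}$. This quantity is used only in the analysis.

**Cubes.** Cubes and boxes are axis-parallel. For a cube $Q$, let $r_Q$ be its diameter, and let $Q^+$ be the concentric cube of side $50r_Q$.

The first lemma says that the centers serving a small distant region form a $(d-1)$-dimensional set.

**Lemma 2.1** *Let $Q$ be a cube of diameter $r$, and let $Y$ be a set of points at distances between $2r$ and $20r$ from its center. Suppose that each $y\in Y$ is a nearest point of $Y$ to some point of $Q$. Then, for $0<h\le1$, the set $Y$ is covered by $O(h^{1-d})$ balls of radius $hr$.*

*Proof:* Put the origin at the center of $Q$. If $y$ is nearest to $p\in Q$, then for every $y'\in Y$,
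$$\|y\|^2-\|y'\|^2\le2\langle p,y-y'\rangle\le r\|yy'\| .$$
By symmetry, $\bigl|\|y\|-\|y'\|\bigr|\le\|yy'\|/4$. Let $\vartheta$ be the distance between $y/\|y\|$ and $y'/\|y'\|$. Then $\|yy'\|\le\|yy'\|/4+20r\vartheta$, so $\|yy'\|\le27r\vartheta$. Now split the unit sphere into $O(h^{1-d})$ parts of diameter at most $h/27$. ■

For an ordered set $X$ of at most $k$ points, let $\rho_X(x)$ be the distance from $x$ to the nearest earlier point of $X$. For the first point it is $\infty$.

**Lemma 2.2** *Let $x\in X$.*

*(i) For every $t>0$ there is $x'\in X$ with $\rho_X(x')\ge t$ and $\|xx'\|\le kt$. If $\rho_X(x)\ge t$, we take $x'=x$.*

*(ii) There are $O(L)$ dyadic cubes $Q$ with $x\in Q^+$ and $\xi r_Q\le\rho_X(x)\le\mathrm{diam}(Q^+)$.*

*Proof:* For (i), move to the nearest earlier point as long as it is closer than $t$. For (ii), there are $O(L)$ possible sizes of $Q$, and $O(1)$ possible cubes of each size. ■

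### 2.2 Landmarks

For $x\in X$, let $s_X(x)=\mathbf d(x,X\setminus\{x\})$. The open ball of radius $s_X(x)/2$ around $x$ is its *private ball*. The private balls of $X$ are pairwise disjoint. For two sets $X,Y$ of $k$ points each, put
$$\Delta(X,Y)=\sum_{x\in X}\min\left\{1,\frac{\mathbf d(x,Y)}{s_X(x)}\right\}.$$
We say that $x$ is *anchored* in $Y$ if $\mathbf d(x,Y)\le s_X(x)/10$ and the private ball of $x$ contains only one point $y$ of $Y$. This point is the *partner* of $x$, and it satisfies $s_Y(y)\ge0.4\,s_X(x)$.

**Lemma 2.3** *If at most $t$ points of $X$ have $\mathbf d(x,Y)>s_X(x)/10$, then at most $2t$ points of $X$ are not anchored. Moreover, $\Delta(Y,X)\le23\,\Delta(X,Y)$.*

*Proof:* At most $t$ private balls miss $Y$. Since $|X|=|Y|$, at most $t$ private balls contain two or more points of $Y$. This proves the first claim.

For the second, take $t=10\Delta(X,Y)$. The partner of an anchored point $x$ contributes to $\Delta(Y,X)$ at most $2.5$ times what $x$ contributes to $\Delta(X,Y)$. At most $2t$ points of $Y$ are not partners. ■

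**Lemma 2.4** *One can compute in polynomial time a set $A$ of $k$ points, the* landmarks, *such that $\Delta(A,C^*)=O(\mathrm{opt}/\lambda)$.*

*Proof:* By Lemma 2.3, it is enough to bound $\Delta(C^*,A)$. Compute a constant-factor approximation $A_0$ with exactly $k$ distinct centers [MP03]. For $c\in C^*$, let $P_c$ be its cluster, let $s=s_{C^*}(c)$, and let $\kappa_c=\mathrm{cost}(P_c,C^*)+\mathrm{cost}(P_c,A_0)$. Then $\sum_c\kappa_c=O(\mathrm{opt})$.

Add to $C^*$ the point that saves $\lambda$. Then delete $c$, and send its remaining clients to the center of $C^*$ nearest to $c$. The result is no cheaper than $C^*$, so
$$\lambda\le\sum_{p\in P_c}w_p(\|pc\|+s)^z\le2\kappa_c+2w(P_c)s^z .$$
The triangle inequality also gives $w(P_c)\,\mathbf d(c,A_0)^z\le2\kappa_c$. Hence, if $\kappa_c\le\lambda/4$, then
$$w(P_c)s^z\ge\lambda/4\qquad\text{and}\qquad\bigl(\mathbf d(c,A_0)/s\bigr)^z\le8\kappa_c/\lambda. \tag{1}$$
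For $z=1$, it follows that every $c$ contributes at most $8\kappa_c/\lambda$ to $\Delta(C^*,A_0)$. So we take $A=A_0$.

For $z=2$, the bound (1) loses a square root, which one Lloyd step recovers. For $a\in A_0$, let $P_a$ be its cluster, with ties broken by a fixed order, and let $\kappa_a=\mathrm{cost}(P_a,A_0)$. Let $a'$ be the mean of $P_a$, or $a$ itself if $P_a$ is empty. The points $a'$ lie in disjoint convex cells, so they form a set $A$ of size $k$.

By (1) and Lemma 2.3, all but $O(\mathrm{opt}/\lambda)$ centers $c$ satisfy $\kappa_c\le\lambda/800$ and are anchored in $A_0$. Consider such a center, with partner $a$.

- If $p\in P_c\setminus P_a$, then $\|pa\|\ge s_{A_0}(a)/2\ge s/5$, so $\|pc\|\ge s/10$. These clients have total weight at most $100\kappa_c/s^2\le\lambda/(8s^2)$, and they satisfy $\sum w_p\|pc\|\le10\kappa_c/s$.
- If $p\in P_a\setminus P_c$, then $\|pc\|\ge s/2$ and $\|pa\|\ge0.8\|pc\|$. These clients satisfy $\sum w_p\|pc\|\le4\kappa_a/s$.

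The first item and (1) give $w(P_a)\ge\lambda/(8s^2)$. Since $c$ is the mean of $P_c$,
$$w(P_a)(a'-c)=\sum_{p\in P_a\setminus P_c}w_p(p-c)-\sum_{p\in P_c\setminus P_a}w_p(p-c).$$
Therefore $\|a'c\|/s\le80(\kappa_c+\kappa_a)/\lambda$. Summing over $c$ completes the proof. ■

**Lemma 2.5** *One can compute a set $F\supseteq P\cup A$ of size $(k/\varepsilon)^{O(1)}$ with the following property. For every $c\in\mathbb R^d$ there is $\hat c\in F$ such that $\|y\hat c\|\le(1+\varepsilon)\|yc\|$ for all $y\in P\cup A$.*

*Proof:* For every ordered pair $x\ne y$ in $P\cup A$, add to $F$ an $(\varepsilon^2\|xy\|/2)$-net of the ball of radius $\|xy\|$ around $x$. Given $c\notin P\cup A$, let $x$ be its nearest point in $P\cup A$, and let $r=\|xc\|$. If some $y$ has $r\le\|xy\|\le2r/\varepsilon$, then a net point lies within $\varepsilon r$ of $c$, and we take it. Otherwise take $\hat c=x$. In that case each $y$ satisfies either $\|yx\|<r\le\|yc\|$ or $\|yc\|\ge(1-\varepsilon/2)\|yx\|$. ■

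### 2.3 The Recursion

#### 2.3.1 Construction

A *promise* is a pair $(x,\tau)$ with $x\in F$ and $\tau\ge0$. A set of centers *keeps* it if one of them is within distance $\tau$ of $x$. We say that the promise $(x,0)$ *announces* $x$. For a set $\Pi$ of promises, let
$$\mathbf d(p,\Pi)=\min_{(x,\tau)\in\Pi}(\|px\|+\tau).$$
If $X$ keeps all the promises in $\Pi$, then $\mathbf d(p,X)\le\mathbf d(p,\Pi)$.

Fix an order on $A$. A *bundle* for a set $G\subseteq F$ consists of a box, an interval, a list of landmarks called *exceptions*, and a tolerance $\tau$. The tolerance is the distance between two, possibly equal, points of $F$. The bundle stands for the promises $(a,\tau)$, over all landmarks $a\in A\cap G$ that lie in the box, have $\rho_{A\cap G}(a)$ in the interval, and are not exceptions.

A *message* for $G$ is a list of bundles for $G$ and of announcements of points of $G$. Its *length* is the total number of bundles, exceptions and announcements. Only polynomially many boxes and intervals are combinatorially different. Hence the messages of length at most $T$ can be listed in time $|F|^{O(T)}$.

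Let $\theta=1/(3^d+1)$, and let $T$ be a large constant times $WL$. The procedure $\mathrm{Solve}(G,\Pi,j)$ returns at most $j$ centers in $G$, together with a value. The value is $\infty$ if no option is feasible.

- **If $j\le\max\{W,1/\theta\}$,** try every $X\subseteq G$ with $|X|\le j$. Call $X$ feasible if $X$, together with the points outside $G$ that are announced in $\Pi$, keeps every promise $(x,\tau)\in\Pi$ with $x\in G$. Return a feasible $X$ that minimizes the value $\sum_{p\in P\cap G}w_p\min\{\mathbf d(p,X),\mathbf d(p,\Pi)\}^z$.
- **Otherwise,** try every box $S$, every message $\Pi'$ for $G$ of length at most $T$, and all $j_1,j_2\le(1-\theta)j$ with $j_1+j_2=j$. Call $\mathrm{Solve}(G\cap S,\Pi\cup\Pi',j_1)$ and $\mathrm{Solve}(G\setminus S,\Pi\cup\Pi',j_2)$. Unite the two sets of centers and add the two values. Return the best result.

The algorithm outputs the best result of $\mathrm{Solve}(F,\emptyset,j)$ over $1\le j\le k$. The recursion has depth $O(\log k)$, so it takes time $|F|^{O(T\log k)}=\exp(O(WL^3))$.

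#### 2.3.2 Correctness

**Observation 2.6** *The cost of the output is at most its value.*

*Proof:* Consider the tree of calls that produced the output. A promise $(x,\tau)$ is created in a call with $x\in G$, so it reaches the leaf containing $x$. If $\tau=0$, that leaf opens $x$. Thus all announced points are opened, and feasibility at the leaves then implies that all promises are kept. ■

It remains to exhibit one tree of calls with small value.

**The reference solution.** Round $C^*$ by Lemma 2.5 to a set $C\subseteq F$. Its cost is at most $(1+\varepsilon)^2\mathrm{opt}$. From now on, "center" means a point of $C$.

A landmark $a$ is *matched* if $\mathbf d(a,C)\le s_A(a)/10$. In that case let $c(a)$ be its nearest center, which we also call matched. The map $a\mapsto c(a)$ is injective, so there are no more unmatched centers than unmatched landmarks. We assign penalties as follows.

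- A matched landmark $a$ has $\beta_a=\mathbf d(a,C)/s_A(a)$.
- A matched center $c$ has $\beta_c=1/k$.
- Every unmatched landmark and every unmatched center has penalty $1$.

Let $\beta(G)$ be the total penalty of the landmarks and centers in $G$. By Lemmas 2.4 and 2.5,
$$\beta(F)=O(\mathrm{opt}/\lambda). \tag{2}$$

**The cubes.** Partition $\mathbb R^d\setminus C$ into the maximal half-open dyadic cubes $Q$ with $\mathbf d(Q,C)\ge8r_Q$. Below, $Q$ always denotes one of these cubes. By maximality, every $p\in Q$ satisfies $8r_Q\le\mathbf d(p,C)\le18r_Q$. The clients in $Q$ are therefore at distance at least $4r_Q$ from $C^*$. Adding a point of $Q$ to $C^*$ saves at most $\lambda$, so
$$w(P\cap Q)\,r_Q^z\le\lambda. \tag{3}$$

Fix an order on $C$. For a client $p\in Q$, apply Lemma 2.2(i) to its nearest center. This gives a center $\sigma(p)$, within $k\xi r_Q$ of the nearest one, such that $\rho_C(\sigma(p))\ge\xi r_Q$. In particular $\|p\sigma(p)\|\le\mathbf d(p,C)+\varepsilon r_Q$. For a client $p\in C$, put $\sigma(p)=p$.

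**The reference run.** We choose the calls from the top down, always with $j=|C\cap G|$. Every client starts out *open*, and may later become *settled*. We maintain the following invariants.

- (I1) Only centers are announced. Every promise $(a,\tau)$ from a bundle has $a$ matched and $\|a\,c(a)\|\le\tau$.
- (I2) If exactly one of $a$ and $c(a)$ lies in $G$, then $c(a)$ is announced in $\Pi$.
- (I3) If $p\in G$ is open, then $\sigma(p)$ lies in $G$ and is not announced in $\Pi$.

Consider a call that is not a leaf, and put
$$\ell=j/W,\qquad m=W/\ell^{d-1},\qquad h=m^{-1/(d-1)} .$$
Then $\ell>1$ and $j=m\ell^d$. Since $W\ge k^{1-1/d}$, we have $1\le m\le k$, and so $k\xi\le h/10$.

Let $C_Q=\{\sigma(p): p\in G\cap Q\text{ is open}\}$. Call $Q$ *crowded* if $|C_Q|>m$. For a crowded cube define
$$A_Q=\{a\in A\cap G\cap Q^+:\ \xi r_Q\le\rho_{A\cap G}(a)\le hr_Q\}.$$
Let $\beta_Q$ be the total penalty of the landmarks in $A_Q$ and of all centers in $C_Q$ except the earliest one.

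Every center of $C_Q$ except the earliest has $\xi r_Q\le\rho_C(c)\le\mathrm{diam}(Q^+)$. A crowded cube has more than $m/2$ such centers. Hence Lemma 2.2(ii) gives
$$\#\{\text{crowded cubes}\}=O(\ell^dL),\qquad\sum_Q\beta_Q=O(L\,\beta(G)). \tag{4}$$

The next lemma trades the length of a message against its accuracy.

**Lemma 2.7** *For every crowded cube $Q$ and every $t>0$, there is a message $\Pi_Q$ of length $O(m+\beta_Q/t)$ that respects (I1), and such that every open client $p\in G\cap Q$ satisfies*
$$\mathbf d(p,\Pi_Q)\le\mathbf d(p,C)+O\bigl(\min\{t,1\}h+\varepsilon\bigr)r_Q .$$

*Proof:* Write $r=r_Q$. Apply Lemma 2.1 to the nearest centers of the clients in $Q$. It follows that $C_Q$ is covered by $O(m)$ balls of radius $2hr$. If $t\ge1$, announce one center of $C_Q$ from each ball, and we are done.

Let $t<1$. We use the bundle that describes $A_Q$, and take as exceptions the landmarks with $\beta_a>t$. There are at most $\beta_Q/t$ exceptions. Every other $a\in A_Q$ is matched, and
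$$\|a\,c(a)\|=\beta_as_A(a)\le t\rho_{A\cap G}(a)\le thr .$$
The tolerance $\tau$ is the largest of these distances. We also announce the unmatched centers of $C_Q$, of which there are at most $\beta_Q+1$.

Now let $c(a)\in C_Q$ be a matched center. By (I2) and (I3), $a\in G$. Apply Lemma 2.2(i) to $a$ in $A\cap G$, with threshold $\xi r$, to get a landmark $a'$. If $a'\neq a$, then $s_A(a)<\xi r$, and so $\|a'c(a)\|\le2k\xi r$. Group the matched centers of $C_Q$ by $a'$. Every member of the group of $a'$ either equals $c(a')$ or lies within $2k\xi r$ of $a'$.

If the bundle contains the promise $(a',\tau)$, this promise replaces any member of the group with a detour of at most $2\tau+2k\xi r$. Otherwise, we announce $c(a')$ if it is in the group, and one other member if there is one. The detour is then at most $4k\xi r$.

It remains to count the groups of the second kind.

- Suppose $\rho_{A\cap G}(a')\le hr$. Then $a'$ is within distance $r$ of its group, so $a'\in A_Q$. Hence $a'$ is an exception.
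- The landmarks with $\rho_{A\cap G}(a')>hr$ are more than $hr$ apart. If two of them are at distance $u$, then each is within $u/5$ of every member of its own group. So their groups are more than $hr/2$ apart, and the covering of $C_Q$ allows only $O(m)$ such groups. ■

**Lemma 2.8** *Assign numbers $\psi_Q\ge0$ to the crowded cubes, with $\sum_Q\psi_Q=O(\ell^dL)$, and let $\phi_Q=1+\psi_Q^{1-1/d}$. There are a box $S$, a set $I\subseteq C\cap G$ of size $O(WL)$, and a family $\mathcal K$ of crowded cubes, such that:*

*(i) each side of $S$ contains at most $(1-\theta)j$ centers of $G$;*

*(ii) $\sum_{Q\in\mathcal K}\phi_Q=O(\ell^{d-1}L)$;*

*(iii) if $S$ separates $a\in G$ from $c(a)\in G$, then $c(a)\in I$;*

*(iv) if $S$ separates an open client $p\in G$ from $\sigma(p)$, then $\sigma(p)\in I$ or $p$ lies in a cube of $\mathcal K$.*

*Proof:* Take a smallest closed cube containing at least $\theta j$ centers of $G$. Its side $r_0$ is positive, since $\theta j>1$. Let $S$ be the concentric cube whose side is uniform in $[r_0,2r_0]$. It is covered by $3^d$ cubes of side less than $r_0$, which proves (i).

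A set is *cut* if it has points on both sides of $S$. A set of diameter $O(r)$, where $r\le r_0$, is cut with probability $O(r/r_0)$, and only if it lies within $O(r_0)$ of the center of $S$. Suppose that we have sets of diameters $O(r_i)$ and weights $\phi_i$, with $r_i\le r_0$. Suppose also that the $i$th set contains a region of volume $\Omega(r_i^d)$, and that no point lies in more than $q$ of these regions. Then $\sum(r_i/r_0)^d=O(q)$ over the sets that can be cut. By Hölder's inequality,
$$\mathbf E\sum_{i\text{ cut}}\phi_i=O\Bigl(q^{1/d}\Bigl(\sum_i\phi_i^{d/(d-1)}\Bigr)^{1-1/d}\Bigr). \tag{5}$$
Note also that $\sum_Q\phi_Q^{d/(d-1)}=O(\ell^dL)$, by (4).

*Landmarks.* If $a,c(a)\in G$ and the private ball of $a$ is cut, put $c(a)$ in $I$. There are at most $j$ such balls, and they are disjoint. Only $O(1)$ of those with radius above $r_0$ can meet $S$. By (5), we add $O(j^{1-1/d})=O(W)$ centers in expectation.

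*Uncrowded cubes with $r_Q\le r_0$.* For each center $c$, let $Q(c)$ be a largest such cube with $c\in C_{Q(c)}$, if one exists. Put $c$ in $I$ if the ball of radius $20r_{Q(c)}$ around $c$ is cut. This ball contains $Q(c)$, and it contains all open clients assigned to $c$ from cubes of this type. Each cube equals $Q(c)$ for at most $m$ centers. By (5), we add $O(m^{1/d}j^{1-1/d})=O(W)$ centers in expectation.

*Crowded cubes with $r_Q\le r_0$.* Put $Q$ in $\mathcal K$ if $Q^+$ is cut. By (5), the expected sum of the weights $\phi_Q$ is $O(\ell^{d-1}L)$.

By Markov's inequality, we can fix $S$ so that these three bounds hold together.

*Cubes with $r_0<r_Q\le2\sqrt d\,r_0/\xi$.* For only $O(L)$ of them does $Q^+$ meet $S$. For each uncrowded one, add $C_Q$ to $I$. This adds $O(mL)=O(WL)$ centers. Add the crowded ones to $\mathcal K$. By Hölder's inequality, their total weight is $O(L^{1/d}(\ell^dL)^{1-1/d})=O(\ell^{d-1}L)$.

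*Larger cubes.* Such a cube misses $S$, because $S$ contains a center. So a client $p$ in it is separated from $\sigma(p)$ only if $\sigma(p)\in S$. We have $\rho_C(\sigma(p))\ge\xi r_Q>\mathrm{diam}(S)$, and at most one center in $S$ has this property. Add it to $I$ if it lies in $G$. ■

**Theorem 2.9** *Let $d\ge3$ be fixed, and let $k\ge2$ and $\varepsilon\le k^{-1/d}$. Given $n$ points in $\mathbb R^d$, one can compute a $(1+\varepsilon)$-approximate $k$-median or $k$-means clustering in time*
$$O\bigl(n+\mathrm{poly}(k,\log n,1/\varepsilon)\bigr)+\exp\Bigl(O\bigl(W(k,\varepsilon)\log^4(k/\varepsilon)\bigr)\Bigr).$$
*Randomness is used only to compute the coreset.*

*Proof:* We complete the reference run. In a call that is not a leaf, let $\bar\beta=\beta(G)/\ell^d>0$ and $\psi_Q=\beta_Q/\bar\beta$. By (4), Lemma 2.8 applies, and we use its box $S$. The message announces $I$. For every $Q\in\mathcal K$, it also includes the message of Lemma 2.7 with $t_Q=\phi_Q\bar\beta/m$. Since $\beta_Q/t_Q=m\psi_Q/\phi_Q\le m\phi_Q$, the total length is $O(WL+m\ell^{d-1}L)=O(WL)$, which is at most $T$.

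We settle the open clients in the cubes of $\mathcal K$, and the open clients $p$ for which $\sigma(p)$ is now announced. Parts (iii) and (iv) of Lemma 2.8 preserve the invariants. In a leaf we choose $X=C\cap G$, which is feasible by (I1) and (I2).

A client $p$ that remains open, or is settled because $\sigma(p)$ is announced, contributes at most $(1+O(\varepsilon))w_p\mathbf d(p,C)^z$ to the value. A client settled by Lemma 2.7 contributes an additional $O(t_Qh\,w_pr_Q^z)$. By (3), the additional amounts in one call sum to
$$O\Bigl(\lambda h\sum_{Q\in\mathcal K}t_Q\Bigr)=O\Bigl(\lambda\,\beta(G)\,L\cdot\frac{h}{m\ell}\Bigr).$$
The choice of $W$ gives
$$\frac h{m\ell}=\frac{\ell^{d-1}}{W^{d/(d-1)}}=\frac{j^{d-1}}{W^{(d^2-d+1)/(d-1)}}\le\varepsilon .$$
The sets $G$ at one depth of the recursion are disjoint, and there are $O(L)$ depths. By (2), the additional amounts total $O(\varepsilon L^2)\,\mathrm{opt}$.

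By Observation 2.6, the output has cost at most $(1+O(\varepsilon L^2))\,\mathrm{opt}$. Finally, run the algorithm with $\varepsilon$ divided by a large multiple of $L^2$. This multiplies $W$ by $O(L)$, and gives the stated running time. ■

## 3 The Lower Bound

### 3.1 Preliminaries

**Hard formulas.** We use CNF formulas in which every clause has at most three literals, and every variable occurs twice positively and once negatively. The *size* $N$ of a formula is its number of literal occurrences. A formula is *far from satisfiable* if every assignment violates at least $\delta N$ clauses.

**Fact 3.1** *There is a constant $\delta>0$ such that, under ETH, for no $\eta>0$ can satisfiable formulas be distinguished from formulas far from satisfiable in time $\exp(O(N^{1-\eta}))$.*

This is a standard consequence of the sparsification lemma [IPZ01], PCPs of quasilinear size [Din07], and the reduction to boundedly many occurrences [PY91]. To get the pattern of occurrences, replace each variable by one copy per occurrence, join the copies by a cycle of implications, and negate copies where needed. Against randomized algorithms, we assume the randomized form of ETH.

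**Layouts.** A *layout* with parameters $H$ and $D$ consists of a set $V\subset\mathbb R^d$ of *sites*, and a set of points called *tests*. Each site $u$ has a unit vector $n_u$. Each test $o$ has a set $V(o)$ of one to three sites, a radius $r_o$, and a number $\gamma_o\in[1/2,1]$. We require the following.

- (L1) For $u\in V(o)$, we have $\|ou\|=r_o$ and $\langle o-u,n_u\rangle=\pm\gamma_or_o$. The sign is the *side* of $u$ on which $o$ lies.
- (L2) Sites are at least $1$ apart, and $1\le r_o\le H$. Every site $y\notin V(o)$ satisfies $\|oy\|^2\ge r_o^2+1$.
- (L3) Tests are labeled *short* or *long*. Short tests have $r_o=O(1)$ and $\gamma_o=1$. Each site belongs to exactly one short test, and to one or two long tests on its other side. Apart from $2N$ *terminal* sites, each site belongs to just one long test, and that test has $\gamma_o=1$.
- (L4) Every ball of radius $3H$ contains at most $D$ tests.

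A *choice* assigns each test $o$ to a site in $V(o)$. It *tears* a site if that site receives tests from both sides. The layout *represents* a formula if the following two conditions hold. If the formula is satisfiable, some choice tears no site. If it is far from satisfiable, every choice tears at least $\delta N$ sites.

### 3.2 Laying Out a Formula

#### 3.2.1 Construction

Fix an integer $g\ge2$. Let $\Lambda=N^{1/(d-1)}$ and $b=\lceil\Lambda^{1/(g-1)}\rceil$, where $N$ is large. Constant factors may now depend on $g$, but exponents written as $b^{O(1)}$ depend only on $d$.

Let $K$ be a large integer depending on $d$, and let $s_i=(Kb)^i$. The *slots* are the points
$$\sum_{i=0}^{g-1}s_ix_i\in\mathbb R^{d-1},\qquad\text{with digits } x_i\in\{0,\dots,b-1\}^{d-1}.$$
An *$i$-block* consists of all slots with given digits $x_i,\dots,x_{g-1}$. Its *corner*, where the lower digits vanish, lies in $s_i\mathbb Z^{d-1}$. The whole block is within $\sqrt d\,s_i/K\le s_i/40$ of its corner.

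A *step of level $i$* acts on translates of $i$-blocks whose corners are distinct points of $(s_i/2)\mathbb Z^{d-1}$. It shifts some of them along one edge of this lattice each. The edges and points swept by different corners must be disjoint, and they are then at least $s_i/2$ apart.

**Lemma 3.2** *Every permutation of the slots can be carried out in $b^{O(1)}$ steps, and the steps can be found in polynomial time.*

*Proof:* Call a permutation *local* if, for some $i$, it changes only $x_i$ and $x_{i+1}$, in a way that does not depend on the lower digits. Such a permutation rearranges the $i$-blocks rigidly inside each $(i+2)$-block.

We treat all $(i+2)$-blocks in parallel. Each one uses the box of side $2s_{i+2}/3$ centered at its corner. These boxes are disjoint, and each contains $b^{O(1)}$ points of $(s_i/2)\mathbb Z^{d-1}$. Since $d-1\ge2$, the grid graph on these points stays connected when $s_i\mathbb Z^{d-1}$ is removed, and every removed point has a neighbor in what remains. So we can move the $i$-blocks to their destinations one at a time, using one vacant point of $s_i\mathbb Z^{d-1}$ for parking. Hence a local permutation takes $b^{O(1)}$ steps.

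Every permutation of $g$-digit strings is a product of $2g-1$ permutations that each change only one digit position. This is the routing theorem for Beneš networks [Ben65], and the factors are found by bipartite edge coloring. A permutation that changes only $x_i$ is conjugate, by $i$ exchanges of adjacent digits, to one that changes only $x_0$. The exchanges and this last permutation are all local. ■

**Wires.** There are at least $N$ different $1$-blocks, and each is a unit grid. We describe positions in a $1$-block by their first two coordinates relative to the corner, the other coordinates being zero.

Each literal occurrence gets a *wire*. Give each variable its own $1$-block. Its three wires start at $(0,0)$, $(1,1)$ and $(2,2)$, with the negative occurrence in the middle. Give each clause its own $1$-block. Its wires end at distinct corners of the square $[0,1]^2$. Extend this map to a permutation of the slots, and apply Lemma 3.2.

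We perform the steps one above the other, using the last coordinate $y_d$ as height. A step of level $i$ gets a horizontal slab of height $2R$, where $R=s_i/4$. A block that is not shifted rises vertically through the slab.

Suppose that a block is shifted by $2Re$, for a horizontal unit vector $e$. Put the origin at its corner, on the floor of the slab. The block first makes a quarter turn upward about the flat $\{\langle y,e\rangle=R,\ y_d=0\}$. It then makes the opposite quarter turn about the flat $\{\langle y,e\rangle=R,\ y_d=2R\}$. In the coordinates $(\langle y,e\rangle,y_d)$, its points move as
$$(t,0)\ \mapsto\ (R,R-t)\ \mapsto\ (2R+t,2R).$$
So the block is translated as required. At every moment it lies in a hyperplane orthogonal to the velocities of all its points. A wire is the trajectory of its starting slot. The other trajectories are discarded.

**Sites and tests.** A *piece* is the vertical passage of a block through one slab, or one quarter turn. Divide each piece into $\lceil K\max\{1,R/H\}\rceil$ equal parts. The first $1/(8\min\{R,H\})$ fraction of each part is a *short link*, and the rest is a *long link*. On every wire, their lengths are $\Theta(1/K)$ and $\Theta(\min\{R,H\}/K)$ respectively.

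Below the first slab, start each wire with a short link followed by a long one. Above the last slab, end it with a short link. These three links are vertical and have length $1$. Thus short and long links alternate, and both end links are short.

The sites are the endpoints of the links, and $n_u$ is the forward unit tangent of the wire at $u$. The two ends of each wire are its terminals. Each link $uv$ gets a test $o$ with the same label and with $V(o)=\{u,v\}$. For a straight link, $o$ is the midpoint. For an arc, it is the intersection of the tangents at $u$ and $v$. In both cases,
$$o=u+r_on_u=v-r_on_v .$$

Finally, we add long tests at the ends of the wires. A variable gets two, at distance $1$ below the centers of the squares $[0,1]^2$ and $[1,2]^2$ of its block. A clause gets one, at distance $1$ above the center of its square. For these tests, $V(o)$ consists of the terminals at the corners of the square. They have $r_o^2=3/2$ and $\gamma_o=\sqrt{2/3}$.

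#### 3.2.2 Correctness

**Lemma 3.3** *Let $H=O(\Lambda)$ be at least a suitable constant. Every formula of size $N$ is represented by a layout with*
$$|V|\le b^{O(1)}\Lambda^d/H\qquad\text{and}\qquad D\le b^{O(1)}H^{d-1},$$
*and this layout can be computed in polynomial time.*

*Proof:* Properties (L1) and (L3) hold by construction. It suffices to prove (L2) with $\Omega(1)$ in place of $1$ and $O(H)$ in place of $H$, since we can then rescale and adjust $H$ by constant factors. The bounds on the radii follow from the lengths of the links.

*Separation.* Within one slab, different blocks stay at horizontal distance at least $2R-R/5\ge R$. Sites of one block at the same moment are at least $1$ apart. Sites at different moments of one piece are $\Omega(1/K)$ apart. Any other two sites are separated by the floor of a slab, or by the hyperplane between two quarter turns, and one of them is at distance $\Omega(1/K)$ from it.

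*Empty balls.* For a variable test or a clause test, every site outside $V(o)$ has squared distance at least $5/2$ from $o$. Now let $o$ be the test of a link $uv$, and let $y\ne u,v$ be a site. We claim that
$$\|oy\|^2\ge r_o^2+\tfrac13\min\{\|yu\|,\|yv\|\}^2 . \tag{6}$$
If $\langle y-u,n_u\rangle\le0$, then $\|oy\|^2\ge r_o^2+\|yu\|^2$. The case $\langle y-v,n_v\rangle\ge0$ is symmetric. If $\|yu\|\ge3r_o$, then (6) follows from $\|oy\|\ge\|yu\|-r_o$. So it is enough to show that every site in the open region
$$U=\{y:\ \langle y-u,n_u\rangle>0>\langle y-v,n_v\rangle\}$$
is at distance at least $3r_o$ from $u$.

For the links of length $1$ at the ends, $U$ contains no site. For the other links, $3r_o\le R/2$ because $K$ is large, and there are three cases.

- The link is vertical. Then $U$ lies inside the open slab, and contains only sites of other blocks. These are at distance at least $R$ from $u$.
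- The link is in a first quarter turn. Then $U$ is the open wedge between two consecutive positions of the block, and it lies in $\{\langle y,e\rangle<R,\ y_d>0\}$. It contains no site of a lower slab, and no site of either quarter turn of this block. Sites of other blocks and of higher slabs are at distance at least $R/2$ from $u$.
- The link is in a second quarter turn. This is symmetric to the previous case.

This proves (6), and with it (L2).

*Counting.* A wire has $O(1+b^g/H)$ sites in each step, and $b^g=O(b\Lambda)$. This gives the bound on $|V|$.

For (L4), it is enough to count the sites in a ball of radius $O(H)$. Fix one step. The ball contains $O(1)$ sites of each wire in this step, and we claim that it meets $O(H^{d-1})$ wires. If $R\le H$, these wires enter the slab within distance $O(H)$ of each other. If $R>H$, the ball meets $O(1)$ pieces. The wires of one piece are parallel segments or coaxial arcs, so those that meet the ball enter the piece within distance $O(H)$ of each other. In both cases the entry points lie in a hyperplane and are $\Omega(1)$ apart, which proves the claim. Summing over the $b^{O(1)}$ steps gives (L4).

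*Representation.* Suppose that we have a satisfying assignment. On the wire of a true literal, give each link test to its earlier site. On the other wires, give it to its later site. Give each clause test to a true wire, and each variable test to its false wire. Then no site is torn.

Conversely, take any choice. Call a wire *live* if it receives its clause test and has no torn site. Going backward along a live wire, every link test must be given to its earlier site. So the first site receives no variable test. Opposite occurrences of a variable share a variable test, so they cannot both be live. Hence some assignment makes all live literals true. Each clause that it violates gave its test to a wire with a torn site, and different clauses have different wires. So there are at least as many torn sites as violated clauses. ■

### 3.3 From Layouts to Clustering

Take the layout of Lemma 3.3. By increasing $D$, we may assume that $D\ge H$ and that $D$ exceeds any given constant. Let $K'$ be a large constant, and put
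$$k=|V|,\qquad\omega=\frac1{K'H},\qquad M=\frac D\omega=K'DH .$$

- **For $k$-median,** place two *heavy* points of weight $M$ at $u\pm\omega n_u$, for every site $u$. Every test has weight $w_o=1$.
- **For $k$-means,** place one heavy point of weight $M$ at every site. A long test has weight $w_o=1/r_o$, and a short test has weight $w_o=D/r_o$.

A choice defines one cluster per site, consisting of its heavy points and the tests assigned to it. The *cost of the choice* is the sum of the optimal one-center costs of these clusters.

**Lemma 3.4** *The optimal clustering cost equals the minimum cost of a choice.*

*Proof:* We must show that an optimal clustering comes from a choice. The constants hidden in this proof do not depend on $K'$.

Call a site *occupied* if some center is within $1/3$ of it, and reserve the nearest center for it. Suppose that $j>0$ sites are unoccupied. Then $j$ centers are unreserved, and we move them onto those sites. The heavy points there save $\Omega(jM)$.

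Heavy points at an occupied site can lose only in the $k$-median case, and only if a moved center was at distance less than $1/2$ from the site. They then lose at most $4\omega M=4D$.

After the move, every test is within $2r_o$ of a center. So a test loses only if a moved center was within $2r_o$ of it. Each moved center thus accounts for at most $D$ long tests, each losing $O(H)$, and for $O(1)$ short tests, each losing $O(D)$. The total loss is $O(jDH)$, which contradicts optimality when $K'$ is large.

Hence every site $u$ has exactly one center $c_u$ within $1/3$ of it. This center serves the heavy points of $u$ and no other heavy points. Every test that it serves is within $3r_o$ of $u$.

For $k$-means, $c_u$ is the mean of its cluster, so $\|uc_u\|\le\sum3w_or_o/M=O(D/M)=O(\omega)$. For $k$-median, suppose that $\|uc_u\|>2\omega$. Moving $c_u$ to $u$ would save more than $M\|uc_u\|$ and lose at most $D\|uc_u\|$, a contradiction. So $\|uc_u\|=O(\omega)$ in both cases.

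By (L2), every site $y\notin V(o)$ has $\|oy\|\ge r_o+1/(3H)$. For large $K'$, each test is therefore served by the center of one of its own sites. ■

Define the baseline
$$\Phi=2Dk+\sum_o(r_o-\gamma_o\omega)\quad\text{for $k$-median},\qquad\Phi=\sum_o\frac{Mw_or_o^2}{M+w_o}\quad\text{for $k$-means}.$$
In both cases $\Phi=O(kD)$.

**Lemma 3.5** *The cost of a choice equals $\Phi+\sum_ue_u$, where:*

*(i) $e_u\ge\omega/4$ if $u$ is torn;*

*(ii) $e_u=0$ if $u$ is neither torn nor terminal;*

*(iii) $|e_u|\le\delta\omega/100$ if $u$ is a terminal that is not torn.*

*Proof:* Let $e_u$ be the cost of the cluster of $u$, minus its share of $\Phi$. All sums below range over the tests assigned to $u$.

*$k$-means.* Let $v_o=w_o(o-u)$. This vector has length $D$ for a short test and length $1$ for a long one. The cluster costs $\sum w_or_o^2-\|\sum v_o\|^2/(M+\sum w_o)$, so
$$e_u=\sum\frac{\|v_o\|^2}{M+w_o}-\frac{\|\sum v_o\|^2}{M+\sum w_o}.$$
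This vanishes if $u$ receives at most one test. A site that receives two tests and is not torn is a terminal with two long tests. Then $|e_u|\le4/M=4\omega/D$.

A torn site receives its short test and at least one long test. The vectors of a short and a long test have inner product at most $-D/2$. Hence
$$e_u\ge\frac{-2\sum_{\{o,o'\}}\langle v_o,v_{o'}\rangle}{M+\sum w_o}\ge\frac{D-2}{2M}\ge\frac\omega4 .$$

*$k$-median.* If $u$ is not terminal, its cluster lies on a line, and a weighted median is optimal. This gives $e_u=2\omega$ if $u$ is torn, and $e_u=0$ otherwise.

Let $u$ be a terminal. If it is not torn, put the center at the heavy point on the side of its tests. Each test is then at distance at most $r_o-\gamma_o\omega+\omega^2/2$, so $e_u\le\omega^2$.

For a lower bound, write the center as $c=u+xn_u+y$ with $y\perp n_u$. Let $v=\sum(o-u)/r_o$, so that $\|v\|\le3$. By convexity, the tests cost at least $\sum r_o-\langle v,c-u\rangle$. By the Cauchy–Schwarz inequality,
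$$\|c-(u\pm\omega n_u)\|\ge(1-4/M^2)\,|x\mp\omega|+(2/M)\|y\| .$$
Adding these bounds, the cluster costs at least
$$\sum r_o+\bigl(2M-8/M-|\langle v,n_u\rangle|\bigr)\max\{|x|,\omega\}\ \ge\ \sum r_o+2D-\frac{8\omega}M-\omega|\langle v,n_u\rangle| .$$
Now $|\langle v,n_u\rangle|$ equals $\sum\gamma_o$ if $u$ is not torn, and it is at most $\sum\gamma_o-1$ if $u$ is torn. So $e_u\ge-8\omega/M$ in the first case, and $e_u\ge\omega-8\omega/M$ in the second.

All the claims follow, since $D$ and $K'$ are large. ■

For $\varepsilon=k^{-\alpha}$, we have $\min\{k,W,\varepsilon^{-(d-1)}\}=k^{e(\alpha)}$, where
$$e(\alpha)=\min\left\{1,\ \frac{(d-1)(d-1+\alpha)}{d^2-d+1},\ (d-1)\alpha\right\}.$$

**Theorem 3.6** *Fix $d\ge3$, $\alpha>0$ and $\eta>0$. Under ETH, no algorithm computes a $(1+k^{-\alpha})$-approximate $k$-median clustering of $n$ points in $\mathbb R^d$ in time $\exp(O(k^{e(\alpha)-\eta}))\,n^{O(1)}$. The same holds for $k$-means.*

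*Proof:* We may assume $\alpha\le d/(d-1)$, since $e(\alpha)=1$ from that point on. If $\alpha\ge1/d$, choose $x\in[0,1]$ with $1+(d-1)x=\alpha(d-x)$. Otherwise let $x=0$. Put $\mu=(1+(d-1)x)/\alpha$. In both cases, a direct calculation gives
$$\mu\ge d-x\qquad\text{and}\qquad\mu\,e(\alpha)=d-1 .$$

Given a formula, build the instance above with $H=\Theta(\Lambda^x)$. It has $|V|\le\Lambda^{d-x+O(1/g)}$ sites. By Lemmas 3.4 and 3.5, its optimum is at most $\Phi+\delta N\omega/50$ if the formula is satisfiable. It is at least $\Phi+\delta N\omega/5$ if the formula is far from satisfiable. The relative gap is
$$\Omega\Bigl(\frac{N}{|V|DH}\Bigr)\ge\Lambda^{-1-(d-1)x-O(1/g)}=\Lambda^{-\alpha\mu-O(1/g)}.$$

Add isolated points, polynomially far away, and allow one more center for each of them, until $k=\lceil\Lambda^{\mu+c/g}\rceil$. For a large constant $c=c(d,\alpha)$ this is possible, and it makes $k^{-\alpha}$ much smaller than the gap.

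All weights and coordinates are polynomially bounded in $N$, and the gap is inverse polynomial. Rounding them to a sufficiently fine inverse-polynomial grid therefore preserves the gap. We then replace weights by multiplicities, and perturb the copies if distinct points are required. This gives an unweighted instance with $n=N^{O(1)}$.

The assumed algorithm distinguishes the two cases. For a large enough constant $g$,
$$k^{e(\alpha)-\eta}\le\Lambda^{d-1-\eta\mu+O(1/g)}=N^{1-\Omega(1)},$$
which contradicts Fact 3.1. ■

## 4 Conclusions

In every fixed dimension $d\ge3$, the time needed to extract a clustering from a coreset has three regimes, and they are the same for $k$-median and $k$-means. Quadtree methods are nearly optimal at low precision, and enumeration is nearly optimal at high precision. In between, both can be beaten.

Some questions remain.

1. Can the $k^{o(1)}$ gap between the exponents in Theorems 2.9 and 3.6 be reduced to a constant factor?
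2. What is the exponent when distances are raised to a power $z>2$? Lemma 2.4 uses properties specific to medians and means.
3. Does the middle regime survive capacity constraints? The exchange argument behind the landmarks does not apply to them.

## A Centers from a Prescribed Set

Suppose that the input also lists at most $n$ allowed centers. We can no longer insert a center wherever we like, so inequality (3) has no analogue, and the answer changes. Let
$$W'=(k/\varepsilon)^{\frac{d-1}{d+1}},\qquad e'(\alpha)=\min\left\{1,\ \frac{(d-1)(1+\alpha)}{d+1},\ (d-1)\alpha\right\}.$$

**Theorem A.1** *Fix $d\ge3$. For $\varepsilon\le k^{-1/d}$, discrete $k$-median and $k$-means can be $(1+\varepsilon)$-approximated in time $n^{O(1)}+\exp(\tilde O(W'))$. Theorem 3.6 holds for these problems with $e'(\alpha)$ in place of $e(\alpha)$.*

*Proof:* *Candidates.* Let $P$ be a coreset. For every ordered pair $x\ne y$ in $P$, cover the ball of radius $\|xy\|/\varepsilon$ around $x$ by cells of diameter $\varepsilon^2\|xy\|$. Keep one allowed center from each cell that has one. Also keep the allowed center nearest to each client.

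Let $c$ be an allowed center, at distance $r$ from its nearest client $x$. If some $y\neq x$ has $\varepsilon r\le\|xy\|\le r/\varepsilon$, then a kept center lies within $\varepsilon r$ of $c$, and we replace $c$ by it. Otherwise we replace $c$ by the allowed center nearest to $x$. Either way, its distance to every client grows by a factor of at most $1+O(\varepsilon)$. Let $C$ be an optimal solution rounded in this way.

Run Solve with $W'$ in place of $W$ and without landmarks. The set $F$ consists of the clients and the kept centers, and only kept centers may be opened or announced. The cubes, the map $\sigma$, the bound on the number of crowded cubes, and Lemma 2.8 are unchanged.

*One cube.* We replace Lemma 2.7 by an argument in the style of Dudley [Dud74]. Let $r=r_Q$ and $0<\zeta\le1$. For a client $p\in Q$, let $c_p$ be its nearest center. Let $x_p$ and $y_p$ be the points of the segment $c_pp$ at distances $8r$ and $4r$ from $c_p$. For every client $q\in Q$, we have $\|py_q\|\ge\|pc_q\|-4r\ge\|py_p\|$. So Lemma 2.1 applies to the points $y_p$. It splits the clients of $Q$ into $O(\zeta^{1-d})$ classes, with $\|y_py_q\|\le\zeta r$ inside each class.

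Let $p$ and $q$ be in one class. We have
$$(\|x_pc_q\|^2-\|x_pc_p\|^2)+(\|x_qc_p\|^2-\|x_qc_q\|^2)=2\langle x_p-x_q,\,c_p-c_q\rangle\le2\|y_py_q\|^2,$$
where the inequality uses $y_p=(x_p+c_p)/2$. Both terms on the left are nonnegative, because $c_p$ is a nearest center of $x_p$, and $c_q$ of $x_q$. Hence $\|x_pc_q\|\le\|x_pc_p\|+\zeta^2r$, and so $\|pc_q\|\le\|pc_p\|+\zeta^2r$. Thus announcing $\sigma(q)$ for one open client $q$ per class serves all open clients of $Q$ with a detour of at most $(\zeta^2+\varepsilon)r$.

*The recursion.* Let $\lambda_Q$ be the cost of the open clients of $G$ in $Q$, and let $\bar\lambda=\mathrm{cost}(P\cap G,C)/\ell^d$. Apply Lemma 2.8 with $\psi_Q=\lambda_Q/\bar\lambda$. For $Q\in\mathcal K$, take $\zeta=(m\phi_Q)^{-1/(d-1)}$. This cube needs $O(m\phi_Q)$ announcements, so the whole message has length $O(W'L)$. Apart from the factor $1+O(\varepsilon)$, the cube loses
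$$O(\lambda_Q\zeta^2)=O\bigl(\bar\lambda\,m^{-2/(d-1)}\phi_Q\bigr).$$
The loss in one call is therefore $O(L\,\mathrm{cost}(P\cap G,C))$ times
$$\frac{m^{-2/(d-1)}}{\ell}=\frac{j}{(W')^{(d+1)/(d-1)}}\le\varepsilon .$$
We finish as in Theorem 2.9.

*Lower bound.* Take the layout of Lemma 3.3, with $k$ and $\omega$ as in Section 3.3. The allowed centers are the points $u\pm\omega n_u$. Each site is a client of weight $1$, and each test is a client of weight $r_o^{1-z}$.

An allowed center *faces* a test $o$ if it belongs to a site of $V(o)$ and lies on the same side as $o$. Its distance from $o$ is then $r'_o=(r_o^2-2\gamma_or_o\omega+\omega^2)^{1/2}$. By (L1) and (L2), every other allowed center is at distance at least $r_o$ from $o$. A choice that tears no site yields a solution of cost
$$\Phi'=k\omega^z+\sum_or_o^{1-z}(r'_o)^z=O(kH).$$

Conversely, suppose that a solution leaves $j$ sites without a center and $j'$ tests without a facing center. It costs at least $\Phi'+\Omega((j+j')\omega)$. Assign each test to the site of a facing center when there is one, and to any of its sites otherwise. A torn site either has two centers or receives one of the $j'$ tests. At most $j$ sites have two centers. So $j+j'\ge\delta N$ if the formula is far from satisfiable.

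With $H=\Theta(\Lambda^x)$, the relative gap is $\Omega(N/(|V|H^2))\ge\Lambda^{-1-x-O(1/g)}$. We may assume $\alpha\le2/(d-1)$. Choose $x\in[0,1]$ with $1+x=\alpha(d-x)$, or $x=0$ if $\alpha<1/d$, and put $\mu=(1+x)/\alpha$. Then $\mu\ge d-x$ and $\mu\,e'(\alpha)=d-1$. The rest of the proof of Theorem 3.6 applies without change. ■
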